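\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Hyper-diluted multitasking networks: an infinite cascade of transitions and the capacity for parallel retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multitasking associative network with $N$ neurons and $P=o(N)$ patterns when the fraction $p$ of non-blank entries vanishes with $N$, and we determine the equilibrium distribution of the overlaps, rigorously and without any ansatz. When $Pp$ has a positive finite limit, this distribution is the unique maximizer of a strictly concave functional. Below the critical noise the patterns are retrieved in parallel and split spontaneously into finitely many classes of different retrieval quality. The number of classes diverges as the noise is removed, through infinitely many phase transitions, and in the ground state the overlaps form a continuum. At positive noise, Glauber dynamics reaches this distribution from every initial state in time $e^{O(Np)}$. When $Pp\to\infty$ we find a further transition, which the limiting free energy does not detect: the overlaps have a common magnitude for $P\ll N^{1/3}p^{-2/3}$ and are Gaussian for $P\gg N^{1/3}p^{-2/3}$.
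\end{abstract}

\section{Introduction}

In the Hopfield model \cite{Hop,AGS} the recall of one pattern occupies every neuron. The multitasking network \cite{PRL} lets each pattern entry be blank with probability $d$, so that several patterns can be recalled together. For fixed $d$ and low load, Agliari, Barra, Galluzzi and Isopi \cite{ABGI} drew its phase diagram by testing the stability of pure, symmetric and hierarchical solutions of the self-consistency equations. They left open the hyper-diluted regime, where $p=1-d$ vanishes with the number $N$ of neurons. This is the regime in which a diverging number of patterns can be recalled with finite accuracy, and it is the one used to model the immune system.

The problem has since been studied by the methods of theoretical physics, with $p\asymp N^{-\gamma}$ and $P\asymp N^{\delta}$ patterns. Agliari, Annibale, Barra, Coolen and Tantari \cite{AABCT} found wide regions where all patterns are recalled at once. Bartolucci and Annibale \cite{BA} derived flow equations for the overlaps. They found independent Curie--Weiss systems for $\delta<\gamma$. For $\delta=\gamma$ they showed that the symmetric mixture becomes linearly unstable at low noise, and proposed a hierarchical state at zero noise. For $\delta>\gamma$ they concluded that parallel retrieval weakens but is not destroyed. A related phase occurs in sparse Boltzmann machines \cite{TM}. A stability test, however, cannot say which solution describes equilibrium, and there is a diverging number of order parameters to choose. To our knowledge, the equilibrium state of the interacting regimes has remained undetermined.

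We determine it for all $0<\gamma,\delta<1$ outside one critical line. The order parameter is the empirical law of the overlaps. Our starting observation is that, for $\delta=\gamma$, the pressure functional is \emph{strictly concave in this law}, although it is far from concave in the overlaps themselves. This selects one solution of the self-consistency equations. The selected solution breaks the symmetry between patterns in infinitely many steps, and the first step occurs while the symmetric mixture is still linearly stable. For $\delta>\gamma$ we show that the finite-size fluctuations of the patterns, which the mean-field equations omit, destroy symmetric retrieval at equilibrium beyond the line $\delta=(1+2\gamma)/3$.

Several tools come from elsewhere. The reduction to a landscape for Gaussian hidden units is classical \cite{BGP}. Fourier representations like ours were used by Haagerup for Khintchine's inequality \cite{Haa}, and deducing finite support of an optimal measure from analyticity goes back to Smith \cite{Smi}. The dynamical argument uses the idea of local stationarity \cite{LMRRW}. The Gaussian phase is treated with Lindeberg's method for smoothed maxima \cite{Cha} and a perturbation argument of Ding, Eldan and Zhai \cite{DEZ}.

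Section \ref{sec:model} defines the network, states the phase diagram and proves the variational principle. Section \ref{sec:cascade} describes the cascade of transitions, and Section \ref{sec:dyn} treats the dynamics. Section \ref{sec:cap} establishes the capacity for parallel retrieval, and Section \ref{sec:disc} discusses what remains open.

\section{The hyper-diluted multitasking network}\label{sec:model}

The neurons are $\sigma\in\{-1,1\}^N$. The pattern entries $\xi_i^\mu$, $i\le N$, $\mu\le P$, are independent, with
\[
\PP(\xi_i^\mu=1)=\PP(\xi_i^\mu=-1)=p/2,\qquad \PP(\xi_i^\mu=0)=1-p .
\]
A pattern involves on average $n=Np$ neurons, and a neuron takes part on average in $\ell=Pp$ patterns. Put $\alpha=P/N$. Throughout, $N\to\infty$ and
\begin{equation}\label{eq:regime}
p\to0,\qquad P\to\infty,\qquad \alpha\to0,\qquad n/\log N\to\infty .
\end{equation}
The overlaps and the Hamiltonian are
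\[
m_\mu(\sigma)=\frac1n\sum_i\xi_i^\mu\sigma_i,\qquad H_N(\sigma)=-\frac n2\sum_\mu m_\mu(\sigma)^2 .
\]
Thus overlaps and noise are those of \cite{ABGI} divided by $1-d$. At noise $T=1/\beta>0$ the Gibbs measure is $G=e^{-\beta H_N}/Z_N$ and the free energy is $f_N=-(T/N)\log Z_N$. At $T=0$, $G$ is uniform on the ground states and $f_N=\min H_N/N$. Convergence in probability refers to patterns and neurons jointly, and probability measures carry the weak topology. We write $\W_1,\W_2$ for the Wasserstein distances. Positive constants $c,C$ do not depend on $N$.

The order parameter is $L(m)$, where
\[
L(z)=\frac1P\sum_\mu\delta_{|z_\mu|},\qquad z\in\R^P .
\]
Let $\psi(x)=T\log\cosh(x/T)$, with $\psi(x)=|x|$ at $T=0$. For $\lambda\ge0$ and a probability measure $\nu$ on $[0,2]$, let $X_\nu$ be the sum of a Poisson$(\lambda)$ number of independent terms, each with a fair sign and a modulus of law $\nu$. Define
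\begin{equation}\label{eq:F}
F(\nu)=\E\psi(X_\nu)-\frac\lambda2\int m^2\,\nu(dm),\qquad
\Gamma(v)=\E\psi(\sqrt v\,\zeta)-\frac v2 ,
\end{equation}
where $\zeta$ is a standard Gaussian variable.

\begin{theorem}\label{th:main}
Assume \eqref{eq:regime} and let $\sigma$ have law $G$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] If $Pp\to0$ and $T>0$, then $L(m)\to\delta_{m_T}$, where $m_T$ is the largest solution of $m=\tanh\beta m$.
\item[(b)] If $Pp\to\lambda\in(0,\infty)$ and $T\ge0$, then $F$ has a unique maximizer $\nu_T$, and
\[
f_N\to-T\log2-F(\nu_T),\qquad L(m)\to\nu_T .
\]
\item[(c)] If $Pp\to\infty$ and $0<T<1$, let $v_T>0$ be the unique solution of $\E\sech^2(\beta\sqrt v\,\zeta)=T$. Then $f_N\to-T\log2-\Gamma(v_T)$, and
\[
L\big(\sqrt{Pp}\;m\big)\to
\begin{cases}
\delta_{\sqrt{v_T}} & \text{if } P^3p^2/N\to0,\\
\text{the law of }\sqrt{v_T}\,|\zeta| & \text{if } P^3p^2/N\to\infty .
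\end{cases}
\]
\end{enumerate}
\end{theorem}

For power laws, the four regimes are $\delta<\gamma$, $\delta=\gamma$, $\gamma<\delta<(1+2\gamma)/3$ and $(1+2\gamma)/3<\delta<1$. Part (a) confirms the prediction of \cite{BA}. Part (b) is proved in this section, (a) in Section \ref{sec:dyn} and (c) in Section \ref{sec:cap}.

\subsection{Statistical mechanics through the hidden units}

Let $\xi$ be the $N\times P$ pattern matrix, $\xi_i$ its rows, and $B_\mu=\{i:\xi_i^\mu\ne0\}$. Write $|z|$ for the Euclidean norm and $\|z\|=\sqrt p\,|z|$. Set
\begin{gather*}
\Omega=\Big\{\max_\mu|B_\mu|\le\tfrac54n,\ \|\xi\|_{\rm op}\le4\sqrt n\Big\},\\
\C=\Big\{z\in\R^P:\max_\mu|z_\mu|\le2,\ \|z\|\le5\Big\}.
\end{gather*}
By \cite[Corollary 3.12]{BvH}, a symmetric $k\times k$ matrix with independent, symmetrically distributed entries in $[-1,1]$, whose variances sum to at most $s^2$ in each row, has norm above $3s+t$ with probability at most $ke^{-ct^2}$. Apply this to the matrix with off-diagonal blocks $\xi$ and $\xi^{\top}$, and apply Chernoff's bound to $|B_\mu|$. We get
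\begin{equation}\label{eq:norm}
\PP(\Omega)\to1,\qquad \E\|\xi\|_{\rm op}^2\le Cn .
\end{equation}
On $\Omega$, every configuration has $|m_\mu|\le5/4$ and $\|m\|\le4$. The other standard inequalities used below (symmetrization, contraction, Dudley, Sudakov, Efron--Stein, Gaussian and spherical concentration) can be found in \cite{LT,BLM}.

Define the hidden units by $z=m(\sigma)+\sqrt{T/n}\,\boldsymbol\zeta$, with $\boldsymbol\zeta$ an independent standard Gaussian vector. Whatever the law of $\sigma$, \eqref{eq:regime} gives
\begin{equation}\label{eq:zm}
\max_\mu|z_\mu-m_\mu|+\|z-m\|\to0\ \text{ in probability},\qquad \PP(z\in\C)\to1 .
\end{equation}
Since $\W_2(L(\sqrt\ell z),L(\sqrt\ell m))\le\|z-m\|$, all our limit laws may be proved for $z$ instead of $m$. If $T>0$ and $\sigma$ has law $G$, the pair $(\sigma,z)$ has law
\begin{equation}\label{eq:joint}
\widehat G\propto\exp\Big(\beta\sum_i\sigma_i\,\xi_i\cdot z-\frac{\beta n}2|z|^2\Big).
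\end{equation}
The density of $z$ is then proportional to $e^{\beta N\Phi_N(z)}$, where
\[
\Phi_N(z)=\frac1N\sum_i\psi(\xi_i\cdot z)-\frac12\|z\|^2 .
\]
We write $\Phi=\E\Phi_N$.

\begin{lemma}\label{lem:laplace}
We have $\E\sup_\C|\Phi_N-\Phi|\le20\sqrt\alpha$. At equilibrium, with probability tending to one,
\[
f_N=-T\log2-\max_\C\Phi_N+o(1),\qquad \Phi_N(z)\ge\max_\C\Phi_N-\alpha^{2/3}.
\]
\end{lemma}

\begin{proof}
The function $\psi$ is $1$-Lipschitz and vanishes at $0$. Symmetrization and contraction bound the expected supremum by
\[
\frac4N\cdot\frac5{\sqrt p}\,\E\Big|\sum_i\eps_i\xi_i\Big|\le20\sqrt\alpha ,
\]
where the $\eps_i$ are independent fair signs.

Now work on $\Omega$. At $T=0$ we have $\Phi_N(z)=p\max_\sigma(m(\sigma)\cdot z-|z|^2/2)$. Its maximum is $-f_N$ and is attained at the overlap vector of every ground state.

Let $T>0$. The inequality $|m|^2/2\ge m\cdot z-|z|^2/2$ gives $Z_N\ge2^Ne^{\beta N\max_\C\Phi_N}$. Since $\widehat G(z\in\C)\ge1/2$ for large $N$,
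\[
Z_N\le2^{N+1}\Big(\frac{\beta n}{2\pi}\Big)^{P/2}\int_\C e^{\beta N\Phi_N}
\le2^{N+1}(C/\alpha)^{P/2}e^{\beta N\max_\C\Phi_N},
\]
and $(C/\alpha)^{P/2}=e^{o(N)}$. Finally, $\Phi_N$ is $9$-Lipschitz for $\|\cdot\|$ on the convex set $\C$. If $z^*$ is a maximizer, then $\Phi_N\ge\max_\C\Phi_N-90\alpha$ on $(1-\alpha)z^*+\alpha\C$. Comparing volumes, the part of $\C$ where $\Phi_N<\max_\C\Phi_N-\alpha^{2/3}$ has probability at most $\alpha^{-P}e^{-\beta N(\alpha^{2/3}-90\alpha)}$, which tends to $0$.
\end{proof}

\subsection{A concave variational principle}

We use the representation
\begin{equation}\label{eq:LK}
\psi(x)=\int_0^\infty(1-\cos tx)\,w(t)\,dt,\qquad w(t)=\frac{T}{t\sinh(\pi Tt/2)}>0,
\end{equation}
with $w(t)=2/(\pi t^2)$ at $T=0$. It follows by integrating twice the Fourier identity $\sech^2x=\int_0^\infty t\cos(tx)/\sinh(\pi t/2)\,dt$. Define
\[
g_\nu(m)=\E\psi(X_\nu+m)-\frac{m^2}2,\qquad R(\nu)=\max_{\R} g_\nu-\int g_\nu\,d\nu\ge0 .
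\]
The function $g_\nu$ is even and strictly decreasing on $[1,\infty)$. It is the landscape seen by one overlap in the presence of all the others.

\begin{lemma}\label{lem:concave}
Let $\lambda>0$ and $T\ge0$. Then $F$ and $R$ are continuous and $F$ is strictly concave. Its maximizer $\nu_T$ is continuous in $T$ and is the only zero of $R$. In other words, $\nu_T$ is the only measure $\nu$ supported on the global maximizers of $g_\nu$.
\end{lemma}

\begin{proof}
Coupling the terms gives $\W_1(X_\nu,X_{\nu'})\le\lambda\W_1(\nu,\nu')$, hence continuity. The characteristic function of $X_\nu$ is
\[
\phi_\nu(t)=\exp\Big(-\lambda\int(1-\cos tm)\,\nu(dm)\Big),
\]
and $\E\psi(X_\nu)=\int_0^\infty(1-\phi_\nu)w$ by \eqref{eq:LK}. The exponent is linear in $\nu$ and, as a function of $t$, determines $\nu$. Since $1-e^{-u}$ is strictly concave and $w>0$, $F$ is strictly concave. The maximizer exists by compactness. It is continuous in $T$ because $\psi$ is Lipschitz in $T$, uniformly in $x$.

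Again by \eqref{eq:LK},
\begin{equation}\label{eq:g}
g_\nu(m)-g_\nu(0)=\int_0^\infty(1-\cos tm)\,\phi_\nu(t)w(t)\,dt-\frac{m^2}2 .
\end{equation}
Hence the derivative of $F$ at $\nu$ in the direction $\nu'-\nu$ is $\lambda\int g_\nu\,d(\nu'-\nu)$. By concavity, $\nu$ is the maximizer exactly when all these derivatives are non-positive, that is, when $R(\nu)=0$.
\end{proof}

For $T>0$, the weaker condition $g_\nu'(m)=0$ reads $m=\E\tanh\beta(X_\nu+m)$. This is the known self-consistency equation \cite{AABCT,BA}. Lemma \ref{lem:concave} tells which of its solutions to take.

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
Each $\xi_1^\mu$ can be coupled with a sum of Poisson$(\lambda/P)$ fair signs so that their mean absolute difference is at most $p^2+|p-\lambda/P|$. Therefore
\begin{equation}\label{eq:poisson}
\sup_{z\in[-2,2]^P}\W_1(\xi_1\cdot z,X_{L(z)})\le2(Pp^2+|Pp-\lambda|)\to0 .
\end{equation}
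With Lemma \ref{lem:laplace}, this gives $\sup_\C|\Phi_N(z)-F(L(z))|\to0$ in probability. From $F(\nu_T)\ge F(\delta_0)=0$ and $\E\psi(X_\nu)\le(\E X_\nu^2)^{1/2}$ we get $\lambda\int m^2d\nu_T\le4$. A vector of $P$ equally spaced quantiles of $\nu_T$ thus lies in $\C$ for large $N$, and $\max_\C\Phi_N\to F(\nu_T)$. Lemma \ref{lem:laplace} now yields the free energy and $F(L(z))\to F(\nu_T)$. Compactness and uniqueness give $L(z)\to\nu_T$.
\end{proof}

\section{The emergence of pattern-symmetry breaking}\label{sec:cascade}

Fix $\lambda\in(0,\infty)$. Let $K(T)$ be the number of points in the support of $\nu_T$, that is, the number of classes of patterns with a common retrieval quality. The symmetric mixture has $K=1$.

\begin{theorem}\label{th:cascade}
The equilibrium law has the following structure.
\begin{enumerate}
\item[(i)] For $T\ge1$, $\nu_T=\delta_0$. For $0\le T<1$, the support of $\nu_T$ lies in $(0,1)$.
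\item[(ii)] $K(T)=1$ for $2/3\le T<1$. Whenever $0<T<1$ and $\nu_T=\delta_m$, the strict stability condition $\beta\,\E\sech^2\beta(X_{\delta_m}+m)<1$ holds.
\item[(iii)] For $0<T<1$, every atom has mass at most $2Te^\lambda/\lambda$, and
\[
\frac{\lambda e^{-\lambda}}{2T}\le K(T)\le e^{4/T}.
\]
\item[(iv)] The noise levels $T_k=\sup\{T\in(0,1):K(T)>k\}$, $k\ge1$, are positive and tend to $0$. At $T_k$, one of the first $2k$ moments of $\nu_T$ is not analytic in $T$. In particular there are infinitely many phase transitions.
\item[(v)] $\nu_0$ has a density bounded by $e^\lambda/\lambda$, and its support lies in $[e^{-\lambda},1)$. If $e^\lambda<1+2\lambda$, the support is an interval.
\end{enumerate}
\end{theorem}

We prove the theorem state by state, writing $X=X_{\nu_T}$ and $g=g_{\nu_T}$. Until Section \ref{sec:zero} we take $T>0$.

\subsection{Paramagnetic state}

Since $\phi_\nu>0$ and $1-\cos s<s^2/2$ for $s\ne0$, \eqref{eq:g} gives
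\[
g(m)-g(0)<\tfrac12g''(0)\,m^2\quad(m\ne0),\qquad g''(0)=\beta\,\E\sech^2\beta X-1 .
\]
If $g''(0)\le0$, then $0$ is the only maximizer, so $\nu_T=\delta_0$ and $g''(0)=\beta-1$. This case holds for $T\ge1$ and is impossible for $T<1$. For $T<1$ we therefore have $g''(0)>0$, and $0$ is not in the support. Every support point satisfies $m=\E\tanh\beta(X+m)<1$. This proves (i) for $T>0$.

\subsection{Symmetric state}

Let $2/3\le T<1$, $y=\tanh\beta m$ and $s=\tanh^2\beta X$. The addition formula and the symmetry of $X$ give
\[
g'(m)=\E\frac{y(1-s)}{1-y^2s}-T\artanh y=\sum_{k\ge0}\Big(\E[(1-s)s^k]-\frac T{2k+1}\Big)y^{2k+1}.
\]
The condition $g''(0)>0$ says that $\E s<1-T\le1/3$. By Jensen's inequality, $\E[s(1-s)]<2/9\le T/3$. For $k\ge2$ we have $(2k+1)(1-s)s^{k-1}\le5/4$, so $(2k+1)\E[(1-s)s^k]\le5/12<T$. All coefficients with $k\ge1$ are thus negative. Hence $g'$ has only one positive zero, and $K=1$.

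Now let $T\in(0,1)$ be any noise level with $\nu_T=\delta_m$. Then $\pi_j=\PP(X=jm)=e^{-\lambda}I_j(\lambda)$, and the Bessel recurrence gives $\pi_{j-1}-\pi_{j+1}=2j\pi_j/\lambda$. As $\psi'''$ is odd and negative on $(0,\infty)$,
\[
g'''(m)=\sum_{j\ge1}(\pi_{j-1}-\pi_{j+1})\,\psi'''(jm)<0 .
\]
At a maximum with non-zero third derivative, the second derivative is strictly negative. This proves (ii).

\subsection{The cascade}

At an atom $m>0$ we have $g''(m)\le0$. Keeping only the event that $X$ consists of a single term, equal to $-m$, we find
\[
T\ge\E\sech^2\beta(X+m)\ge\tfrac12\lambda e^{-\lambda}\,\nu_T(\{m\}).
\]
This is the bound on the masses. It gives the lower bound on $K$ once the support is known to be finite.

To count the support, put $h(u)=g'(2+T\artanh u)$ for complex $|u|<1$. Here $|{\rm Im}\artanh u|<\pi/4$, and $|\tanh|\le1$ in that strip. So $h$ is analytic, $|h(0)|\ge1$ and $|h(u)|\le3+|\artanh u|$. By Parseval's identity, the mean of $|\artanh u|$ on a centered circle is at most $\pi/\sqrt8$. Jensen's formula gives
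\[
\sum_{h(u)=0}\log\frac1{|u|}\le\log(3+\pi/\sqrt8)<2 .
\]
Each support point produces a zero with $|u|\le\tanh2\beta$, which contributes at least $2e^{-4\beta}$. This proves (iii).

By (ii) and (iii),
\[
\frac{\lambda e^{-\lambda}}{2k}\le T_k\le\min\Big\{\frac23,\frac4{\log k}\Big\}.
\]
Consider the Hankel determinant
\[
\Delta_k(T)=\det\Big(\int m^{a+b}\,d\nu_T\Big)_{0\le a,b\le k}.
\]
It is the Gram determinant of $1,m,\dots,m^k$ in $L^2(\nu_T)$, so it vanishes exactly when $K(T)\le k$. Being continuous, it vanishes on $[T_k,1)$. It is positive along a sequence increasing to $T_k$. It is therefore not analytic at $T_k$, and neither is one of its entries. This proves (iv).

In particular $K(T_1)=1$, so (ii) applies at $T_1$. The inequality in (ii) is the $p\to0$ form of the linear stability condition of \cite{BA}. Thus, for every $\lambda$, the symmetric mixture stops being the equilibrium state while it is still strictly linearly stable.

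\subsection{Noiseless state}\label{sec:zero}

At $T=0$, the right derivative of $g$ at $m\ge0$ is $\PP(|X|\le m)-m$, and the left derivative at $m>0$ is $\PP(|X|<m)-m$. Since $\PP(X=0)\ge e^{-\lambda}$, the origin is not a maximizer. At a positive maximizer the two derivatives force
\begin{equation}\label{eq:flat}
\PP(|X|<m)=\PP(|X|\le m)=m .
\end{equation}
Hence $m\ge e^{-\lambda}$, and $m<1$ because $X$ is unbounded. For support points $a\le b$,
\[
b-a=\PP(a\le|X|\le b)\ge\lambda e^{-\lambda}\nu_0([a,b]).
\]
Shrinking an arbitrary closed interval to its extreme support points proves the density bound.

Convolution does not increase the supremum of a density. Sums of two or more terms therefore contribute at most
\[
(1-e^{-\lambda}-\lambda e^{-\lambda})\,e^\lambda/\lambda=(e^\lambda-1-\lambda)/\lambda
\]
to the density of $|X|$. In a gap $(a,b)$ between support points this is the whole density, while \eqref{eq:flat} requires its average to be $1$. There is thus no gap if $e^\lambda<1+2\lambda$. This completes the proof of Theorem \ref{th:cascade}. \qed

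\medskip
In our normalization the hierarchical ansatz of \cite{PRL,ABGI} is $m_\mu=(1-p)^{\mu-1}$. Its limiting law has support $[e^{-\lambda},1]$. By (v), neither this ansatz nor the symmetric mixture describes the ground state, for any $\lambda>0$.

\section{Stability analysis: relaxation from an arbitrary state}\label{sec:dyn}

Spurious mixtures can trap the Hopfield model for times exponential in $N$. Here concavity prevents any wrong overlap law from lasting that long. Let $\sigma(t)$ be the Glauber dynamics in which each neuron is resampled at rate one from its conditional Gibbs law. For $\lambda=0$ put $\nu_T=\delta_{m_T}$, which is again the only zero of the continuous function $R$.

\begin{theorem}\label{th:dyn}
Let $Pp\to\lambda\in[0,\infty)$, $T>0$ and $t_N\ge e^{2Np/T}$. For every initial law, even one depending on the patterns, $L(m(\sigma(t_N)))\to\nu_T$ in probability.
\end{theorem}

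We show that by this time few overlaps can gain by moving alone, and that the average gain is $R$. Let $z^{\mu,y}$ be $z$ with its $\mu$-th entry replaced by $y$.

\begin{lemma}\label{lem:gain}
Let $Pp\to\lambda\in[0,\infty)$. Uniformly in $z\in[-2,2]^P$ and $y\in[0,2]$,
\[
\frac1{Pp}\sum_\mu\big[\Phi_N(z^{\mu,y})-\Phi_N(z)\big]=g_{L(z)}(y)-\int g_{L(z)}\,dL(z)+o(1)
\]
in probability.
\end{lemma}

\begin{proof}
The quadratic terms agree. The rest of the left side is $(nP)^{-1}\sum_iY_i$, where the variables $Y_i=\sum_\mu[\psi(\xi_i\cdot z^{\mu,y})-\psi(\xi_i\cdot z)]$ are independent. Its mean is
\[
\frac1P\sum_\mu\E\big[\psi(X^\mu+y)-\psi(X^\mu+|z_\mu|)\big],\qquad X^\mu=\xi_1\cdot z^{\mu,0}.
\]
By \eqref{eq:poisson}, $\W_1(X^\mu,X_{L(z)})\to0$ uniformly, so the mean has the required form.

Let $k_i$ count the non-zero entries of $\xi_i$. Then $|Y_i|\le4k_i$, and for $|\theta|\le1$,
\[
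\log\E e^{\theta(Y_i-\E Y_i)}\le\theta^2\,\E(e^{4k_i}-1)\le C\theta^2Pp .
\]
A deviation $\eps\in(0,1)$ from the mean thus has probability at most $2e^{-c\eps^2nP}$. As $n\to\infty$, a union bound covers a grid of any fixed mesh $\eta$, which has at most $(C/\eta)^{P+1}$ points. Rounding to the grid changes $Y_i$ by at most $2\eta k_i^2$, and $(nP)^{-1}\sum_i\E k_i^2\le1+Pp$. Letting $\eta\to0$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dyn}]
Fix patterns in $\Omega$. Let $\rho_t$ be the density of $\sigma(t)$ with respect to $G$, and let $\rho$ be its average over $[t_N,t_N+\tau]$, where $\tau=e^{0.9\beta n}$. The number of updates by time $t$ is Poisson$(Nt)$. By Pinsker's inequality, Poisson laws of means $a$ and $a+b$ are within total variation $b/(2\sqrt a)$. So $\rho G$ and $\rho_{t_N}G$ are within $\sqrt Ne^{-0.1\beta n}\to0$, and it suffices to treat $\rho G$.

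The Dirichlet form is $\mathcal E(u)=\sum_i\E_G\Var(u\mid\sigma_j,\,j\ne i)$. The relative entropy of $\rho_tG$ with respect to $G$ decreases at rate at least $4\mathcal E(\sqrt{\rho_t})$, and it is at most $CN$ because $|H_N|\le8N$. Since $\rho\mapsto\mathcal E(\sqrt\rho)$ is convex, $u=\sqrt\rho$ satisfies $\mathcal E(u)\le CN/\tau$.

Let $\mathcal G_\mu$ be generated by the neurons outside $B_\mu$ and the hidden units other than $z_\mu$. By \eqref{eq:joint}, the conditional law of the neurons in $B_\mu$ is a product measure reweighted by $e^{\beta nm_\mu^2/2}\in[1,e^{0.8\beta n}]$. A product measure satisfies the Efron--Stein inequality with constant one, and reweighting multiplies the constant by at most the ratio of the extreme weights \cite{HS}. Conditioning on hidden units can only decrease mean conditional variances. Hence $u_\mu=\E_{\widehat G}[u\mid\mathcal G_\mu]$ satisfies
\begin{equation}\label{eq:block}
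\E_{\widehat G}(u-u_\mu)^2\le e^{0.8\beta n}\,\mathcal E(u)\le CNe^{-0.1\beta n}\to0 .
\end{equation}

Given $\mathcal G_\mu$, the density of $z_\mu$ is proportional to $e^{\beta nh(y)}$, where $h(y)=\Phi_N(z^{\mu,y})/p$. The function $h(y)+y^2/2$ is convex and $5/4$-Lipschitz. So $r_\mu=\max h-h(z_\mu)$ is bounded by a constant when $|z_\mu|\le2$. Also $h(y)\ge\max h-(y-y^*)^2/2$, where $y^*$ is a maximizer. The event $A_\mu=\{|z_\mu|\le2,\ r_\mu>\eps\}$ therefore has conditional probability at most $C\sqrt n\,e^{-\beta n\eps}$. Since $\E_{\widehat G}u_\mu^2\le1$, \eqref{eq:block} gives
\[
(\rho\widehat G)(A_\mu)\le2\,\E_{\widehat G}(u-u_\mu)^2+C\sqrt n\,e^{-\beta n\eps}\to0,
\]
uniformly in $\mu$, in the initial law and on $\Omega$.

Together with \eqref{eq:zm}, this shows that $P^{-1}\sum_\mu r_\mu\to0$ in probability. This average bounds the left side in Lemma \ref{lem:gain} from above, for every $y$. Hence $R(L(z))\to0$, and $L(z)\to\nu_T$ by compactness.
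\end{proof}

Choosing $G$ as the initial law and $\lambda=0$ proves Theorem \ref{th:main}(a).

\section{The capacity for parallel retrieval}\label{sec:cap}

Now let $\ell=Pp\to\infty$ and $0<T<1$. To leading order $\Phi$ becomes rotation invariant. A correction of order $1/\ell$ favors equal overlaps, while the disorder adds a random landscape of order $\sqrt\alpha$. The ratio of the two is $\ell\sqrt\alpha=(P^3p^2/N)^{1/2}$.

\subsection{The cost of unequal overlaps}

By \eqref{eq:LK}, $\Gamma(v)=\int_0^\infty(1-e^{-vt^2/2})w\,dt-v/2$ is strictly concave. Also $2\Gamma'(v)=\beta\,\E\sech^2(\beta\sqrt v\zeta)-1$ and $\Gamma(v)\le\sqrt v-v/2$. So $v_T$ exists, is the unique maximizer of $\Gamma$, and lies in $(0,4)$. Define
\[
D(z)=\Gamma(\|z\|^2)-\Phi(z),\qquad Q(z)=p\sum_\mu z_\mu^4,\qquad b(s)=\cos s-1+\frac{s^2}2,
\]
\[
\kappa(v,y)=y^{-4}\int_0^\infty e^{-vt^2/2}\,b(ty)\,w(t)\,dt .
\]
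The function $\kappa$ extends continuously to $y=0$ and is positive on $[0,25]\times[-2,2]$. Let $\varphi_z(t)=\prod_\mu(1-p+p\cos tz_\mu)$ be the characteristic function of $\xi_1\cdot z$.

\begin{lemma}\label{lem:deficit}
For large $N$ and all $z\in\C$,
\[
(1-Cp)\,p\sum_\mu z_\mu^4\,\kappa(\|z\|^2,z_\mu)\le D(z)\le\frac{Q(z)}{24}\int_0^\infty t^4\varphi_z(t)w(t)\,dt .
\]
In particular $cQ\le D\le CQ$ on $\C$.
\end{lemma}

\begin{proof}
Put $v=\|z\|^2$ and write $\varphi_z(t)=e^{-vt^2/2+a(t)}$. We have $-u-u^2\le\log(1-u)\le-u$ on $[0,1/2]$, and $(1-\cos s)^2\le Cb(s)$. Hence
\[
0\le(1-Cp)\,p\sum_\mu b(tz_\mu)\le a(t)\le p\sum_\mu b(tz_\mu)\le Q(z)\,t^4/24 .
\]
By \eqref{eq:LK}, $D(z)=\int_0^\infty e^{-vt^2/2}(e^{a}-1)w\,dt$. Now use $a\le e^a-1\le ae^a$.
\end{proof}

The flat vector $z^0=\sqrt{v_T/\ell}\,(1,\dots,1)$ lies in $\C$ for large $N$ and has $Q(z^0)=v_T^2/\ell$. Dominated convergence gives
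\begin{equation}\label{eq:trial}
\ell D(z^0)\le\kappa(v_T,0)\,v_T^2+o(1).
\end{equation}
As $D\ge0$, it follows that $\max_\C\Phi\to\Gamma(v_T)$. Lemma \ref{lem:laplace} then gives the free energy in Theorem \ref{th:main}(c).

\subsection{Symmetric state}

Suppose $\ell\sqrt\alpha\to0$. By Lemma \ref{lem:laplace}, at equilibrium $\Phi(z)\ge\Phi(z^0)-o(1/\ell)$ with probability tending to one. By \eqref{eq:trial},
\[
\ell\big[\Gamma(v_T)-\Gamma(\|z\|^2)\big]+\ell D(z)\le\kappa(v_T,0)\,v_T^2+o(1).
\]
Take any sequence in $\C$ satisfying this inequality, and put $\pi_N=L(\sqrt\ell z)$. Then $\int x^2d\pi_N=\|z\|^2\to v_T$, and Lemma \ref{lem:deficit} gives
\[
\int x^4\,\kappa\big(\|z\|^2,x/\sqrt\ell\big)\,\pi_N(dx)\le\kappa(v_T,0)\,v_T^2+o(1).
\]
The fourth moments are thus bounded. Every limit point of $\pi_N$ has second moment $v_T$ and, by Fatou's lemma, fourth moment at most $v_T^2$. It must be $\delta_{\sqrt{v_T}}$. This proves the first limit law in Theorem \ref{th:main}(c).

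\subsection{Gaussian state}

Suppose $\ell\sqrt\alpha\to\infty$. We compare the fluctuation field
\[
V_N(z)=\frac{\Phi_N(z)-\Phi(z)}{\sqrt\alpha}=\frac1{\sqrt{NP}}\sum_iY_i(z),\qquad Y_i(z)=\psi(\xi_i\cdot z)-\E\psi(\xi_i\cdot z),
\]
with the centered Gaussian field $V$ of covariance
\[
\E V(z)V(z')=\frac1P\Cov\big(\psi(\sqrt p\,\boldsymbol\zeta\cdot z),\psi(\sqrt p\,\boldsymbol\zeta\cdot z')\big).
\]
The law of $V$ is rotation invariant. For a deterministic set $A$, write $M(A)=\E\sup_AV$, with $M(\emptyset)=-\infty$.

We need two estimates on the ball $\|z\|\le5$, whose subsets have $\eta$-nets of size at most $(11/\eta)^P$ for $\eta\le1$. First, $\E(V(z)-V(z'))^2\le\|z-z'\|^2/P$. Dudley's inequality gives $M(A)\le C$ and
\begin{equation}\label{eq:modulus}
\E\sup_{\|z-z'\|\le\eta}|V(z)-V(z')|\le\omega(\eta):=C\eta\sqrt{\log(11/\eta)} .
\end{equation}
The same bound holds for $V_N$. Indeed, after symmetrization and given $\xi$, its increments are sub-Gaussian at scale $\|\xi\|_{\rm op}\|z-z'\|/\sqrt{nP}$, and \eqref{eq:norm} applies.

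Second, for any non-empty compact subset $A$ of the ball,
\begin{equation}\label{eq:var}
\Var\Big(\sup_AV\Big)+\Var\Big(\sup_AV_N\Big)\le C/P .
\end{equation}
For $V$ this is Gaussian concentration. For $V_N$, let $z^*$ be a maximizer. As $0\le\psi(x)\le|x|$, resampling row $i$ lowers the supremum by at most $|\xi_i\cdot z^*|/\sqrt{NP}$. The squares of these bounds sum to at most $25\|\xi\|_{\rm op}^2/(nP)$, and the Efron--Stein inequality applies.

\begin{lemma}\label{lem:univ}
Let $A=A_N\subset\C$ be deterministic, non-empty and compact, with $\sup_AQ\to0$. Then $\sup_AV_N-M(A)\to0$ in probability.
\end{lemma}

\begin{proof}
By \eqref{eq:var} it suffices to compare expectations. By \eqref{eq:modulus} we may replace $A$ by an $\eta$-net $A'\subset A$, at cost $2\omega(\eta)$. Write $V=(NP)^{-1/2}\sum_iY_i'$, with $Y_i'$ independent copies of $\sqrt P\,V$.

On $\C$ we have
\[
\E e^{s\,\xi_1\cdot z}\le\exp\Big(p\sum_\mu(\cosh sz_\mu-1)\Big)\le C_s
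\]
for every real $s$. So $Y_i(z)$ and $Y_i'(z)$ have uniformly bounded exponential moments. Since $\sum_\mu\E(\xi_1^\mu z_\mu)^4=Q(z)$, Lyapunov's central limit theorem applies to $(\xi_1\cdot z,\xi_1\cdot z')$ along any sequence of pairs in $A$ whose covariance matrices converge. Hence the largest difference $\eps_N$ between the covariances of $Y_1$ and of $Y_1'$ on $A$ tends to $0$.

For fixed $\Lambda>0$ let $S(y)=(\Lambda P)^{-1}\log\sum_{z\in A'}e^{\Lambda Py(z)}$. It differs from $\max_{A'}y$ by at most $\Lambda^{-1}\log(11/\eta)$. We replace the $Y_i$ by the $Y_i'$ one at a time. Inserting a summand $Y$ changes $\Lambda PS$ by $\log\langle e^{\theta Y}\rangle$, where $\theta=\Lambda\sqrt\alpha$ and $\langle\cdot\rangle$ is a probability measure on $A'$ independent of $Y$. For $\theta\le1$, Taylor's formula gives
\[
\log\langle e^{\theta Y}\rangle=\theta\langle Y\rangle+\frac{\theta^2}2\big(\langle Y^2\rangle-\langle Y\rangle^2\big)+O\big(\theta^3\langle e^{4|Y|}\rangle\big),
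\]
because the third derivative is at most $8\langle|Y|^3e^{|Y|}\rangle\langle e^{|Y|}\rangle$ in modulus. Summing over the $N$ replacements,
\[
|\E S(V_N)-\E S(V)|\le\frac N{\Lambda P}\,(\theta^2\eps_N+C\theta^3)=\Lambda\eps_N+C\Lambda^2\sqrt\alpha .
\]
Let $N\to\infty$, then $\Lambda\to\infty$, and then $\eta\to0$.
\end{proof}

Let $\Sp=\{z:\|z\|^2=v_T\}$ and let $\chi$ be the law of $\sqrt{v_T}|\zeta|$. Take the quantiles of $\chi$ of orders $0,1/P,\dots,(P-1)/P$, divide them by $\sqrt\ell$, truncate them at $1$, and rescale the resulting vector onto $\Sp$. The rescaling factor tends to $1$. For large $N$ we obtain $z^\chi\in\Sp\cap\C$ with
\[
Q(z^\chi)\le C/\ell,\qquad \W_2\big(L(\sqrt\ell z^\chi),\chi\big)\to0 .
\]
Let $\Sp_0$ be the orbit of $z^\chi$ under signed permutations. In the norm $\|\cdot\|$,
\[
\dist(z,\Sp_0)=\W_2\big(L(\sqrt\ell z),L(\sqrt\ell z^\chi)\big).
\]
We must therefore show that, for every $\eps>0$, the equilibrium vector avoids $A_\eps=\{z:\dist(z,\Sp_0)\ge\eps\}$ with probability tending to one.

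\begin{lemma}\label{lem:peaks}
For every $\eps\in(0,1)$ there is $\eta>0$ such that $M(\Sp\cap A_\eps)\le M(\Sp)-\eta$ for large $N$. Moreover, $M(\Sp_0)=M(\Sp)-o(1)$.
\end{lemma}

\begin{proof}
Under the uniform measure on $\Sp$, the $1$-Lipschitz function $\dist(\cdot,\Sp_0)$ tends to $0$ in probability, as one sees by normalizing a Gaussian vector. By concentration on the sphere, $\Sp\cap A_{\eps/2}$ has measure at most $e^{-c_0P}$ for large $N$, with $c_0=c_0(\eps)>0$.

Let $U=\{z\in\Sp:V(z)\ge\max_\Sp V-2\eta\}$. As in \cite[Lemma 2.3]{DEZ}, we bound its size by adding an independent copy $V'$. Since $V+tV'$ has the law of $\sqrt{1+t^2}\,V$,
\[
\sqrt{1+t^2}\,M(\Sp)\ge M(\Sp)-2\eta+t\,\E\sup_UV' .
\]
Taking $t=\sqrt\eta$ gives $\E\sup_UV'\le C\sqrt\eta$.

On $\Sp$, the Hermite expansion of $\psi$ gives the covariance $P^{-1}\sum_{k\ge1}c_k^2q^{2k}$, where $q$ is the cosine of the angle between the two points. The $c_k$ do not depend on $N$, and $c_1\ne0$ because $\psi''>0$. Thus
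\[
\E(V(z)-V(z'))^2\ge\frac{2c_1^2}P(1-q^2)\ge\frac cP\min_\pm\|z\pm z'\|^2 .
\]
Let $J$ be the largest number of points of $U$ with $\min_\pm\|z\pm z'\|>\eps/2$ for every pair. Sudakov's inequality, applied to $V'$ given $V$, yields $\E\sqrt{\log J}\le C\sqrt{\eta P}/\eps$. Choose $\eta$ so small that $J\le e^{c_0P/2}$ with probability at least $1/2$.

The set $U$ is covered by $2J$ balls of radius $\eps/2$ centered on $\Sp$. An independent uniform rotation preserves the law of $U$, and makes each ball meet $A_\eps$ with probability at most $e^{-c_0P}$. Hence
\[
\PP(U\cap A_\eps\ne\emptyset)\le\tfrac12+2e^{-c_0P/2}.
\]
For large $N$ we thus have $\sup_{\Sp\cap A_\eps}V\le\sup_\Sp V-2\eta$ with probability at least $1/3$. The first claim follows from \eqref{eq:var}.

The first claim and \eqref{eq:var} show that the maximizer of $V$ on $\Sp$ lies within $\eps$ of $\Sp_0$ with probability tending to one. By \eqref{eq:modulus} and \eqref{eq:var}, $M(\Sp)\le M(\Sp_0)+\omega(\eps)+o(1)$. Let $\eps\to0$.
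\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:main}(c)]
On $\Sp_0$ we have $D\le C/\ell=o(\sqrt\alpha)$. Lemmas \ref{lem:laplace}, \ref{lem:univ} and \ref{lem:peaks} therefore show that, with probability tending to one, the equilibrium vector lies in $\C$ and satisfies
\[
\Phi(z)+\sqrt\alpha\,V_N(z)\ge\Gamma(v_T)+\sqrt\alpha\,\big(M(\Sp)-o(1)\big).
\]
As $\Phi\le\Gamma(v_T)$ on $\C$, this implies
\begin{equation}\label{eq:high}
V_N(z)\ge M(\Sp)-o(1).
\end{equation}
As $\E\sup_\C|V_N|\le20$, it also implies that, with probability tending to one, $z$ lies in the deterministic set
\[
\mathcal D=\{z\in\C:\Phi(z)\ge\Gamma(v_T)-\alpha^{1/4}\}.
\]
By Lemma \ref{lem:deficit}, $Q\to0$ and $\|z\|^2\to v_T$ uniformly on $\mathcal D$. Radial projection thus moves $\mathcal D\cap A_{2\eps}$ by $o(1)$ into $\Sp\cap A_\eps$. Lemma \ref{lem:univ}, \eqref{eq:modulus} and Lemma \ref{lem:peaks} give
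\[
\sup_{\mathcal D\cap A_{2\eps}}V_N\le M(\Sp\cap A_\eps)+o(1)\le M(\Sp)-\eta+o(1)
\]
with probability tending to one. Comparison with \eqref{eq:high} shows that $\PP(z\in A_{2\eps})\to0$, as required.
\end{proof}

\section{Discussion}\label{sec:disc}

The equilibrium of the hyper-diluted network is governed by two numbers. The first is $Pp$, the number of patterns competing for a neuron. When it has a positive finite limit and $T<1$, all but a vanishing fraction of the patterns are retrieved. At low noise they cannot be retrieved equally well, because two patterns with the same overlap cancel each other on the neurons where they disagree. This limits each class to a fraction $O(T)$ of the patterns and forces the cascade. The picture resembles replica symmetry breaking, with a probability measure as order parameter and a continuum as the final stage. Here, however, the broken symmetry is the one between patterns, and the load $P/N$ vanishes.

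The second number is $P^3p^2/N$. When $Pp\to\infty$ and this number is small, the rescaled overlaps take the two values $\pm\sqrt{v_T}$, so each pattern carries a well-separated binary signal. When it is large, their magnitudes are distributed like those of a uniformly random direction. This is what rotation invariance imposes for Gaussian patterns \cite{CCM}, where individual patterns play no distinguished role. In this sense the equilibrium capacity for parallel retrieval is of order $N^{1/3}(1-d)^{-2/3}$.

Some questions remain. We have not described the window $P^3p^2\asymp N$, or the case $Pp\to\infty$ at $T=0$, and we do not exclude metastable retrieval beyond the capacity. The bounds on $K(T)$ are far apart, and we do not know whether classes appear one at a time. Theorem \ref{th:dyn} concerns the overlap law only, and we prove no matching lower bound on its relaxation time. Extensive load and finite connectivity lie outside \eqref{eq:regime}.

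\end{document}
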